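# Loss of convergence rates in the extended block Kaczmarz and Jacobi projection algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extended block Kaczmarz and Jacobi algorithms solve least squares problems by coupling an iteration on the rows with an iteration on the columns. We ask whether they profit from smoothness of the solution, as the row iteration alone does. We work with exact data and a Hilbert space operator whose blocks have closed range, while its own range need not be closed. Both algorithms converge whenever a least squares solution exists. For $0<\nu<1$, their error is $O(k^{-\nu})$ if and only if both component iterations have this rate. These two requirements can conflict. For every injective operator with non-closed range, the extended block Kaczmarz algorithm started at zero has no power rate on some solution that satisfies all Hölder source conditions. Moreover, for any positive null sequence $(r_k)$ we construct an operator with two row blocks and three column blocks for which neither algorithm, started at zero, has error $O(r_k)$ for any nonzero minimal norm solution.

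**Key Words:** Linear least squares problem; extended block Kaczmarz algorithm; extended block Jacobi algorithm; source condition; converse theorem; arbitrarily slow convergence.

**2010 Mathematics Subject Classification:** 65F10, 65F20, 65J20.

## 1 Introduction

Ill-conditioned linear systems often come from discretizing an operator whose range is not closed. Estimates meant to survive refinement of the discretization cannot rely on the smallest singular value. We therefore consider a nonzero bounded operator $A:X\to Y$ between real Hilbert spaces, a vector $b\in Y$, and the problem of finding $x\in X$ with

$$\|Ax-b\|=\min\{\|Az-b\|,\ z\in X\}. \tag{1}$$

We write $A^*$, $\mathcal R(A)$, $\mathcal N(A)$ for the adjoint, range and null space of $A$, and $P_V$ for the orthogonal projection onto a closed subspace $V$. The solution set $LSS(A;b)$ of (1) is assumed nonempty throughout, and $x_{LS}$ is its element of minimal norm. The smoothness of $x_{LS}$ is usually measured by a Hölder source condition

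$$x_{LS}\in\mathcal R\big((A^*A)^\nu\big),\qquad \nu>0. \tag{2}$$

The Extended Block Kaczmarz (EBK) algorithm and the Extended Block Jacobi algorithm with Relaxation Parameters (EBJRP) were introduced in [15]. They add to a row iteration a column iteration, which removes the inconsistent part of $b$. Carp, Pomparău and Popa [3] proved their convergence for arbitrary matrices, using pseudoinverses of the blocks and the general scheme of [13]. That proof needs two operators to be strict contractions, which fails when $\mathcal R(A)$ is not closed. The rate estimates for extended methods in [11, 14, 18] also concern matrices.

More is known about the row iteration alone, applied to consistent data. Its convergence can be arbitrarily slow [2], but it is faster than every power on a dense set of solutions [1]. Block Kaczmarz has error $O(k^{-1/2})$ under (2) with $\nu=1/2$ [17], and rates under (2) for related Kaczmarz-type methods are given in [7]. Column iterations for ill-posed problems are studied in [6, 16].

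In this paper we ask whether the extension preserves such rates. For blocks with closed range we obtain the following answer.

* Convergence itself survives (Theorem 2).
* For $0<\nu<1$, the extended algorithm has rate $k^{-\nu}$ exactly when the row iteration and the column iteration both have it (Theorem 3). The constants involve neither the dimension nor the smallest nonzero singular value of $A$.
* For every injective $A$ with non-closed range and every block decomposition, no condition (2) guarantees a power rate for EBK started at zero (Theorem 4).
* For every positive null sequence there is an operator on which EBK and EBJRP, started at zero, miss that rate for *every* nonzero $x_{LS}$ (Theorem 5). The same holds for the uniformly randomized block method (Corollary 2).

The last statement has no counterpart for cyclic projections, where by [1] the slow solutions always coexist with a dense set of fast ones. The mechanism is already visible for $2\times2$ matrices, where EBK can come arbitrarily close to the solution and then move away to a relative error near $\exp(-1)$ (Example 1). All results concern the error as a function of $k$ for fixed $b$. Stopping rules for noisy data are not considered.

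We take the use of Ritt operators from [1, 17]. Theorem 5 is in the spirit of von Neumann's theorem on dense operator ranges with trivial intersection (see [5]). The main new tool is Lemma 4, which recovers the error of the column iteration from that of the extended one.

Section 2 describes the algorithms and the assumptions that replace strict contractivity. Section 3 contains the results and their proofs.

## 2 The extended algorithms for operators with non-closed range

Let $Y=Y_1\oplus\dots\oplus Y_p$ and $X=X_1\oplus\dots\oplus X_q$ be orthogonal decompositions, with $p,q\ge2$. Denote by $A_i:X\to Y_i$, $B_j:Y\to X_j$ and $b_i$ the components of $A$, $A^*$ and $b$. Whenever we speak of EBK or EBJRP, we assume that

$$\mathcal R(A_i)\text{ and }\mathcal R(B_j)\text{ are closed for all } i,j. \tag{3}$$

This is automatic for matrices, and it makes the pseudoinverses below bounded. It does not force $\mathcal R(A)$ to be closed. An example is $(Ax)_n=x_n+x_{n+1}$ on $\ell^2(\mathbb Z)$, with rows and columns split by parity.

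Following [3], put

$$\Delta_i=A_i^*(A_iA_i^*)^\dagger,\qquad P_i=I-\Delta_iA_i,\qquad \phi_j=I-B_j^*(B_jB_j^*)^\dagger B_j, \tag{4}$$

and $f^i(b;x)=P_ix+\Delta_ib_i$, $E=\sum_i(I-P_i)$, $D=\sum_j(I-\phi_j)$. Both algorithms have the following form.

**Extended General Algorithm (EGEN)**

*Initialization:* choose $x^0\in X$ and set $y^0=b$.

*Iterative step:* for $k\ge0$,

$$y^{k+1}=Uy^k,\qquad x^{k+1}=Qx^k+R(b-y^{k+1}). \tag{5}$$

For EBK, $Qx+Rb=(f^1\circ\dots\circ f^p)(b;x)$ and $U=\phi_1\cdots\phi_q$. For EBJRP, $Q=I-\omega E$, $Rb=\omega\sum_i\Delta_ib_i$ and $U=I-\alpha D$, where

$$0<\omega<2/\|E\|,\qquad 0<\alpha<2/\|D\|. \tag{6}$$

In [3, 13], $Q$ and $U$ are required to be strict contractions on $\mathcal N(A)^\perp$ and $\mathcal N(A^*)^\perp$. We suppose instead that

$$R=A^*M^{-1},\qquad Q=I-RA,\qquad U=I-AK^{-1}A^*, \tag{7}$$

where $M$ acts on $Y$, $K$ acts on $X$ and, for some $\kappa>0$,

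$$\|M\|,\|K\|\le\kappa,\qquad M+M^*-AA^*\ge\kappa^{-1}I,\qquad K+K^*-A^*A\ge\kappa^{-1}I. \tag{8}$$

These inequalities give $\|M^{-1}\|,\|K^{-1}\|\le2\kappa$ and $\|A\|^2\le2\kappa$. Splittings of this kind are standard for block iterations (see [4, 7]). We set

$$H=A^*A,\qquad T=I-Q,\qquad S=K^{-1}H,\qquad G=I-S.$$

The *row iteration* is $x\mapsto Qx+RAx_{LS}$, started at $x^0$. The *column iteration* is

$$z^0=0,\qquad z^{k+1}=z^k+K^{-1}A^*(b-Az^k). \tag{9}$$

By induction, $y^k=b-Az^k$. For EBK, (9) is block Gauss–Seidel on the normal equation (compare [9]).

We will use one result from operator theory.

**Theorem 1.** [8, 10] *Let $V$ be a bounded operator on a complex Hilbert space. Suppose that $(\lambda-V)^{-1}$ exists and has norm at most $c/|\lambda-1|$ whenever $|\lambda|>1$. Then $\sup_k\|V^k\|$ and $\sup_k(k+1)\|V^k(I-V)\|$ are finite.*

Both suprema are bounded in terms of $c$ alone. Otherwise an orthogonal sum of such operators would contradict the theorem.

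## 3 Main results

We first check that the two algorithms are covered by our assumptions.

**Lemma 1.** *Under (3) and (6), EBK and EBJRP satisfy (7)–(8). Let $K_d$ be block diagonal with blocks $B_jB_j^*+P_{\mathcal N(B_j^*)}$, and let $N$ be the strictly upper block triangular part of $H$. Then*

$$K=K_d+N\ \text{ for EBK},\qquad K=\alpha^{-1}K_d\ \text{ for EBJRP}. \tag{10}$$

*Proof.* By (3), $K_d$ is positive and boundedly invertible. Its blocks $K_j$ satisfy $\phi_j=I-B_j^*K_j^{-1}B_j$. Applying $\phi_q,\dots,\phi_1$ in turn to $y$ gives $y-Au$, where

$$K_ju_j=B_j\Big(y-\sum_{l>j}B_l^*u_l\Big).$$

Thus $(K_d+N)u=A^*y$. Moreover,

$$K+K^*-H=2K_d-\operatorname{diag}(B_jB_j^*)\ge K_d .$$

For EBJRP we have $D=AK_d^{-1}A^*$. Hence $H\le\|D\|K_d$ and $K+K^*-H\ge(2/\alpha-\|D\|)K_d$.

The same computations with $A_i$ in place of $B_j$ give $M$. In the Kaczmarz case the sweep maps $x$ to $x+A^*u$ with $Mu=b-Ax$. □

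The proof shows that $\kappa$ can be chosen in terms of $p$, $q$, the norms of the blocks and of their pseudoinverses and, for EBJRP, the parameters and their margins in (6). From now on (7)–(8) are in force, and $C$ denotes constants depending only on $\kappa$, unless stated otherwise.

For products of projections, the bounds on $Q$ in the next lemma are known from [1, 17].

**Lemma 2.** *Put $J_s=s(s+S)^{-1}$ for $s>0$. For all $x\in X$ and $k\ge0$,*

$$\|Q^k\|+\|G^k\|\le C,\qquad \|Q^kT\|+\|G^kS\|\le C(k+1)^{-1}, \tag{11}$$

$$\|Ax\|^2\le C\|x\|\min\{\|Tx\|,\|Sx\|\}, \tag{12}$$

$$\|AQ^k\|+\|AG^k\|+\|Q^kA^*\|+\|G^kK^{-1}A^*\|\le C(k+1)^{-1/2}, \tag{13}$$

$$\|J_s\|\le C,\qquad \|(I-J_s)x\|\le Cs^{-1/2}\|Ax\|. \tag{14}$$

*Proof.* We complexify the spaces and take $|\lambda|>1$. Then $\operatorname{Re}(\lambda-1)^{-1}>-1/2$, so by (8) the real part of $K+(\lambda-1)^{-1}H$ is at least $(2\kappa)^{-1}I$. Consequently

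$$\|(\lambda-1)(\lambda-G)^{-1}\|=\big\|\big(K+(\lambda-1)^{-1}H\big)^{-1}K\big\|\le2\kappa^2 .$$

The choice $\lambda=1+s$ gives the bound on $J_s$.

Next let $u=M^{-1}Ax$. We have $\langle Tx,x\rangle=\langle u,Mu\rangle$ and

$$\|x\|^2-\|Qx\|^2=\langle(M+M^*-AA^*)u,u\rangle\ge\kappa^{-1}\|u\|^2 .$$

So $Q$ is a contraction. For $\|x\|=1$, the number $\mu=\langle Qx,x\rangle$ satisfies

$$|1-\mu|\le\kappa^2(1-|\mu|^2)\le2\kappa^2|\lambda-\mu| .$$

It follows that $|\lambda-1|\le(1+2\kappa^2)\|(\lambda-Q)x\|$. Theorem 1 now yields (11).

Inequality (12) follows from $\|Ax\|^2=\langle KSx,x\rangle$ and from

$$\|Ax\|^2\le\kappa^2\|u\|^2\le2\kappa^3\operatorname{Re}\langle Tx,x\rangle .$$

Together, (11) and (12) bound the first two terms of (13). The other two operators have adjoints $A(Q^*)^k$ and $A(I-(K^*)^{-1}H)^k(K^*)^{-1}$. They obey the same bound because $M^*$ and $K^*$ also satisfy (8).

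Finally, $v=(I-J_s)x$ solves $(sK+H)v=Hx$. Therefore

$$\frac{s}{2\kappa}\|v\|^2+\|Av\|^2\le\operatorname{Re}\langle Ax,Av\rangle\le\frac14\|Ax\|^2+\|Av\|^2,$$

which completes (14). □

Telescoping gives two identities that will be used repeatedly:

$$x=Q^kx+A^*M^{-1}\sum_{j<k}AQ^jx,\qquad Kx=KG^kx+A^*\sum_{j<k}AG^jx. \tag{15}$$

By (13), both sums have norm at most $C\sqrt k\,\|x\|$.

Since $K$ is coercive on $\mathcal N(A)$, there is exactly one $z^\infty\in LSS(A;b)$ with $Kz^\infty\perp\mathcal N(A)$, and $\|z^\infty\|\le C\|x_{LS}\|$. We define

$$x^\infty=P_{\mathcal N(A)}x^0+x_{LS},\qquad e^k=x^k-x^\infty,\qquad g=Gz^\infty .$$

The error of the row iteration is $Q^ke^0$. That of the column iteration is $z^\infty-z^{k+1}=G^kg$.

**Lemma 3.** *We have*

$$e^{k+1}=Qe^k-TG^kg\qquad(k\ge0), \tag{16}$$

$$\|e^k-Q^ke^0\|\le\frac Ck\sum_{j<k}\|G^jg\|\qquad(k\ge1). \tag{17}$$

*Proof.* Since $b-y^{k+1}=Az^{k+1}$, we have $x^{k+1}=Qx^k+Tz^{k+1}$. Since $Ax^\infty=Az^\infty$, also $x^\infty=Qx^\infty+Tz^\infty$. Subtraction gives (16), and so

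$$Q^ke^0-e^k=\sum_{j<k}Q^{k-1-j}TG^jg .$$

By (11), a term with $j<k/2$ has norm at most $(C/k)\|G^jg\|$. For $j\ge k/2$ and any integer $0\le l\le k/4$, we write the term as

$$(Q^{k-1-j}A^*)\,M^{-1}\,(AG^{j-l})\,G^lg .$$

By (13), its norm is at most $C(k-j)^{-1/2}k^{-1/2}\|G^lg\|$. These terms therefore contribute at most $C\|G^lg\|$ in total. Averaging over $l$ proves (17). □

This is enough to extend the convergence theorem of [3].

**Theorem 2.** *Under (7)–(8), for every $x^0$ we have $z^k\to z^\infty$, $x^k\to x^\infty$ and*

$$\sup_k\|e^k\|\le C(\|x^0\|+\|x_{LS}\|).$$

*Proof.* The vectors $e^0$ and $Kz^\infty$ lie in the closure of $\mathcal R(A^*)$. By (11) and (13), $Q^ke^0\to0$ and $G^kz^\infty\to0$. Now apply (17) and (11). □

We turn to the converse of (17). Its difficulty is that (16) shows the column error only through $T$, which has no bounded inverse. For $s>0$ put

$$\pi_k(s)=\frac{s}{(1+s)^{k+1}}+\frac{(k+1)s^2}{(1+s)^{k+2}},\qquad m(s)=\sum_{k\ge0}\pi_k(s)\|e^k\|,\qquad w(s)=J_s^2g .$$

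The weights $\pi_k(s)$ sum to $2$.

**Lemma 4.** *For all $s>0$ and $k\ge0$,*

$$\|(I-J_s)w(s)\|\le C\Big(m(s)+\sqrt{m(s)\|w(s)\|}\Big), \tag{18}$$

$$\|w(s)\|\le2\int_0^s\|(I-J_\sigma)w(\sigma)\|\,\frac{d\sigma}\sigma, \tag{19}$$

$$\|G^kg\|\le C\,\big\|w\big(1/(k+1)\big)\big\| . \tag{20}$$

*Proof.* Let $\hat e(s)=\sum_k(1+s)^{-k-1}e^k$. Multiplying (16) by $(1+s)^{-k-1}$ and summing, we obtain

$$(s+T)\hat e(s)=e^0-T(s+S)^{-1}g .$$

Differentiation in $s$ removes $e^0$. After multiplication by $s^2$, and with $u=s^2\hat e'(s)$, the result reads

$$T(w-u)=s\,(s\hat e+u).$$

Since $\|s\hat e\|+\|u\|\le m$, we have $\|T(w-u)\|\le sm$. By (12),

$$\|A(w-u)\|^2\le Csm\,(\|w\|+m).$$

We now use (14), applying its first bound to $u$ and its second to $w-u$. This gives (18).

Next, $J_sg=s\sum_k(1+s)^{-k-1}G^kg\to0$ as $s\to0$, because $G^kg\to0$. Hence $w(s)\to0$. Also $sw'(s)=2(I-J_s)w(s)$, and (19) follows.

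Finally, with $s=1/(k+1)$,

$$G^kg=G^k\big(I+(k+1)S\big)^2w(s).$$

The operator on the right has norm at most $C$ by (11), where for $G^kS^2$ we split the power $k$ into two halves. □

For a sequence of vectors write $|a^k|_\nu=\sup_{k\ge0}(k+1)^\nu\|a^k\|$, allowing the value $\infty$.

**Theorem 3.** *Assume (7)–(8) and let $0<\nu<1$. There is $C_\nu$, depending only on $\kappa$ and $\nu$, such that*

$$C_\nu^{-1}|e^k|_\nu\le|Q^ke^0|_\nu+|G^kg|_\nu\le C_\nu|e^k|_\nu .$$

*In particular, the extended algorithm has error $O(k^{-\nu})$ if and only if both the row iteration and the column iteration do.*

*Proof.* By (17), $|e^k-Q^ke^0|_\nu\le C_\nu|G^kg|_\nu$. It therefore suffices to prove $|G^kg|_\nu\le C_\nu\beta$ when $\beta=|e^k|_\nu$ is finite.

For $0<s\le1$ we have $\pi_k(s)\le Cs\exp(-s(k+1)/4)$. Since $\nu<1$, this gives $m(s)\le C_\nu\beta s^\nu$. The number $\Omega(s)=\sup_{0<\sigma\le s}\|w(\sigma)\|$ is finite by (14). Inserting (18) into (19), we get

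$$\Omega(s)\le C_\nu\Big(\beta s^\nu+\sqrt{\beta s^\nu\,\Omega(s)}\Big).$$

Hence $\Omega(s)\le C_\nu\beta s^\nu$, and (20) completes the proof. □

For $\nu<1/2$ both requirements are smoothness conditions. Let $\mathcal X_\nu$ be the set of $x\in X$ for which there are $\eta_k\in Y$ with

$$\|x-A^*\eta_k\|+k^{-1/2}\|\eta_k\|=O(k^{-\nu}).$$

Spectral truncation shows that $\mathcal R(H^\nu)\subset\mathcal X_\nu$. These are the classes familiar from converse results in regularization theory (see [12]).

**Corollary 1.** *Assume (7)–(8) and let $0<\nu<1/2$. Then $\|e^k\|=O(k^{-\nu})$ if and only if*

$$x^0-x^\infty\in\mathcal X_\nu\qquad\text{and}\qquad Kz^\infty\in\mathcal X_\nu. \tag{21}$$

*If $K$ is a multiple of $I$ and $x^0=0$, then (21) reduces to $x_{LS}\in\mathcal X_\nu$.*

*Proof.* If (21) holds, then (11) and (13) show that $Q^ke^0$ and $G^kz^\infty$ are $O(k^{-\nu})$.

Conversely, suppose that $\|Q^ke^0\|=O(k^{-\nu})$. Then

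$$\|AQ^je^0\|\le C(j+1)^{-1/2}\|Q^{\lfloor j/2\rfloor}e^0\|=O(j^{-1/2-\nu}).$$

So the first sum in (15), with $x=e^0$, is $O(k^{1/2-\nu})$, and $e^0\in\mathcal X_\nu$. The second identity in (15) treats $Kz^\infty$ in the same way. Theorem 3 now gives the equivalence. If $K$ is a multiple of $I$, then $z^\infty=x_{LS}$. □

Thus EBJRP with orthonormal columns inside each block, $B_jB_j^*=I$, loses none of these rates. In general, however, $K$ does not preserve smoothness.

**Example 1.** Let $0<\theta<\pi/4$, $c=\sin2\theta$, $d=\cos2\theta$ and

$$A=\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}.$$

Let $x_{LS}=(1,1)^T$, a leading singular vector, and $b=Ax_{LS}$. Apply EBK with single rows and columns and $x^0=0$. With $n_1=(-\sin\theta,\cos\theta)^T$ and $n_2=(-\cos\theta,\sin\theta)^T$ one finds, for $k\ge1$,

$$Q^k=U^k=c^{2k-1}n_1n_2^T,\qquad y^k=-dc^{2k-1}n_1,\qquad \langle n_2,Rn_1\rangle=d(\sin\theta+c\cos\theta).$$

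The row iteration has error at most $d$ for all $k\ge1$. For EBK, the recursion $e^{k+1}=Qe^k-Ry^{k+1}$ gives

$$e^k=(k-1)d^2(1-d^2)^{k-1}(\sin\theta+c\cos\theta)\,n_1+O(d),$$

uniformly in $k\ge1$. As $\theta\to\pi/4$, the relative error is $O(d)$ at $k=1$, but tends to $\exp(-1)$ at $k=\lceil d^{-2}\rceil$.

For EBK on injective operators with non-closed range, this loss cannot be avoided. Let $V_\varepsilon$ be the spectral subspace of $H$ for $[\varepsilon,\infty)$, where $\varepsilon>0$. Its elements satisfy (2) for every $\nu$. By (13), the row iteration started at zero approximates them with error $O(k^{-1/2})$.

**Theorem 4.** *Let $A$ be injective with non-closed range, and take any block decompositions satisfying (3). There are $\varepsilon>0$ and $x\in V_\varepsilon$ such that EBK, with $b=Ax$ and $x^0=0$, satisfies*

$$\limsup_{k\to\infty}k^\nu\|x^k-x\|=\infty\qquad\text{for every }\nu>0 .$$

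*Proof.* Suppose not. Here $z^\infty=x$, so by Theorem 3, for each $\varepsilon$ and each $x\in V_\varepsilon$, the norm $\|G^kx\|$ decays like some power of $k$. The uniform boundedness principle, applied to $\log(k+2)\,G^kP_{V_\varepsilon}$, gives $\|G^kP_{V_\varepsilon}\|\to0$.

Let $(v_n)$ be any bounded sequence with $Av_n\to0$. By the second identity in (15),

$$\|P_{V_\varepsilon}K^*v_n\|=\sup_{x\in V_\varepsilon,\ \|x\|\le1}|\langle Kx,v_n\rangle|\le C\big(\|G^kP_{V_\varepsilon}\|\,\|v_n\|+\sqrt k\,\|Av_n\|\big).$$

Letting $n\to\infty$ and then $k\to\infty$, we obtain $P_{V_\varepsilon}K^*v_n\to0$ for every $\varepsilon$. Since $\|Au\|\le\sqrt\varepsilon\,\|u\|+\|A\|\|P_{V_\varepsilon}u\|$, it follows that $AK^*v_n\to0$. Repeating the argument gives $A(K^*)^lv_n\to0$ for every $l$.

As $A$ is injective, $K_d$ is the block diagonal part of $H$. Hence (10) gives $K^*=H-N$, and by induction on $l$,

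$$(K^*)^lv_n-(-N)^lv_n\to0 .$$

But $N^q=0$ and $K^*$ is invertible, so $v_n\to0$. Thus $A$ is bounded below and has closed range, a contradiction. □

Theorem 4 produces some slow solutions. We now show that all of them can be slow, at any prescribed level.

**Theorem 5.** *Let $r_k>0$ and $r_k\to0$. There is a nonzero operator $A$, with $p=2$ and $q=3$ blocks satisfying (3), that has the following property. Let $b$ be any vector with $LSS(A;b)\neq\emptyset$ and $x_{LS}\ne0$. Apply EBK, or EBJRP with any parameters satisfying (6), starting from $x^0=0$. Then $x^k\to x_{LS}$, but*

$$\limsup_{k\to\infty}\frac{\|x^k-x_{LS}\|}{r_k}=\infty .$$

*Proof.* **(i) The operator.** The means $\sum_k\pi_k(s)r_k$ tend to zero as $s\to0$. We can therefore choose integers $k_n$, $n\ge0$, with $k_0\ge4$ and

$$k_{n+1}\ge4^{n+1}k_n,\qquad r_{k_n}\le2^{-n},\qquad \sum_k\pi_k(s)r_k\le16^{-n}\ \text{ for }0<s\le1/k_n. \tag{22}$$

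Put $\theta_n=k_n^{-1/2}$. Then $\theta_n\le2^{-n-1}$ and $\theta_{n+1}/\theta_n\le2^{-n-1}$.

Let $(c_n)_{n\ge0}$ be the orthonormal cosine basis of $L^2=L^2(0,\pi)$, and define $\Theta c_n=\theta_nc_n$. Let $\Lambda$ be multiplication by the function equal to $1$, $2$, $3$ on the three successive thirds of $(0,\pi)$. On $X=(L^2)^3$, with values in $Y=(L^2)^2$, define $A=\tilde AW$, where

$$\tilde A=\begin{pmatrix}I+\Theta&I-\Theta&I\\ I-\Theta&I+\Theta&I\end{pmatrix},\qquad W=\operatorname{diag}\big(\Lambda(I+\Theta),\ \Lambda(I-\Theta),\ I\big).$$

The operator $W$ is invertible. Both row blocks of $A$ are surjective and all three column blocks are bounded below, so (3) holds.

Let $Z$ be the linear space of $v\in L^2$ with $\langle v,c_n\rangle=O(2^{-n})$. Its elements are real analytic, and $\mathcal R(\Theta)\subset Z$.

Convergence follows from Theorem 2. We assume that $\|e^k\|=O(r_k)$ and will prove that $x_{LS}=0$. In the rest of the proof, constants may depend on $b$ and on the algorithm, but not on $n$, $\sigma$ or $x$.

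**(ii) Both component iterations are fast at the times $k_n$.** The operator $\tilde A\tilde A^*$ equals $6I$ on the vectors $(y,y)$, and has eigenvalue $4\theta_l^2$ on $(c_l,-c_l)$. Let $\Pi_n$ be its spectral projection for $[0,4\theta_{n+1}^2]$. Then

$$\|\Pi_nA\|\le C\theta_{n+1},\qquad \|(I-\Pi_n)y\|\le C\theta_n^{-1}\|A^*y\| .$$

Taking $y=Ax$, we obtain

$$\|Ax\|\le C\big(\theta_{n+1}\|x\|+\theta_n^{-1}\|Hx\|\big). \tag{23}$$

Let $\theta_{n+1}^2\le\sigma\le\theta_n^2$. By (14), $w(\sigma)=O(1)$ and

$$Hw(\sigma)=\sigma K(I-J_\sigma)J_\sigma g=O(\sigma).$$

So (14) and (23) give

$$\|(I-J_\sigma)w(\sigma)\|\le C\big(\theta_{n+1}\sigma^{-1/2}+\theta_n^{-1}\sigma^{1/2}\big).$$

By (18) and (22), the same norm is also $O(4^{-n})$. The geometric mean of the two bounds yields

$$\int_{\theta_{n+1}^2}^{\theta_n^2}\|(I-J_\sigma)w(\sigma)\|\frac{d\sigma}\sigma\le C2^{-n}\int_{\theta_{n+1}^2}^{\theta_n^2}\big(\theta_{n+1}^{1/2}\sigma^{-1/4}+\theta_n^{-1/2}\sigma^{1/4}\big)\frac{d\sigma}\sigma\le8C\,2^{-n}.$$

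Summing these integrals in (19), we find $w(1/k_n)=O(2^{-n})$. By (20) and (11), $G^jg=O(2^{-n})$ uniformly for $j\ge k_n-1$. Consequently

$$\frac1{k_n}\sum_{j<k_n}\|G^jg\|=O\big(k_{n-1}/k_n+2^{-n}\big)=O(2^{-n}).$$

Now $e^0=-x_{LS}$ and $e^{k_n}=O(2^{-n})$. With (17) we arrive at

$$Q^{k_n}x_{LS}=O(2^{-n}),\qquad G^{k_n}z^\infty=O(2^{-n}). \tag{24}$$

**(iii) Analyticity.** Let $v$ be either $(W^*)^{-1}x_{LS}$ or $(W^*)^{-1}Kz^\infty$. By (15) and (24), there are $\eta_n\in Y$ with

$$\|v-\tilde A^*\eta_n\|=O(2^{-n}),\qquad \|\eta_n\|=O(1/\theta_n).$$

Observe that $\tilde A^*(y_1,y_2)=(h'+\zeta',\,h'-\zeta',\,h')$, where $h'=y_1+y_2$ and $\zeta'=\Theta(y_1-y_2)$. Passing to the limit shows that $v$ has the form $(h+\zeta,h-\zeta,h)$. Moreover,

$$\langle\zeta,c_{n+1}\rangle=O\big(2^{-n}+\theta_{n+1}/\theta_n\big)=O(2^{-n}).$$

Therefore, in both cases,

$$v=(h+\zeta,\ h-\zeta,\ h)\qquad\text{for some } h\in L^2,\ \zeta\in Z. \tag{25}$$

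**(iv) The column condition.** Put $\xi=Wz^\infty$. The blocks of $\tilde A^*\tilde A$ are $2(I+\gamma_i\gamma_j\Theta^2)$, with $\gamma=(1,-1,0)$. By (10), up to an element of $Z^3$, the vector $(W^*)^{-1}Kz^\infty$ equals

$$2(\xi_1+\xi_2+\xi_3,\ \xi_2+\xi_3,\ \xi_3)\ \text{ for EBK},\qquad \frac2\alpha(\xi_1,\xi_2,\xi_3)\ \text{ for EBJRP}.$$

By (25), the differences of its components lie in $Z$. In both cases it follows that

$$\psi:=\xi_1-\xi_2\in Z .$$

**(v) The row condition.** By (25), $x_{LS}=W^*(h+\zeta,h-\zeta,h)$ with $\zeta\in Z$. Subtract the two rows of the equation $\tilde A\xi=\tilde AWx_{LS}$. Since $\Theta$ is injective, we get

$$\psi=\Lambda(I+\Theta)^2\Lambda(h+\zeta)-\Lambda(I-\Theta)^2\Lambda(h-\zeta)=\Lambda\chi+2\Lambda^2\zeta,$$

where $\chi=\Theta(4\Lambda h+2\Theta\Lambda\zeta)\in Z$.

For each $t\in\{1,2,3\}$, the analytic function $\psi-t\chi-2t^2\zeta$ thus vanishes on an interval, and hence everywhere. A quadratic polynomial with three roots is zero, so $\psi=\chi=\zeta=0$. Then $\Theta\Lambda h=0$, whence $h=0$ and $x_{LS}=0$. □

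Random selection of the blocks, as in [11], does not remove the effect.

**Corollary 2.** *Let $A$ and $b$ be as in Theorem 5, and let $x^0=0$, $y^0=b$. At each step choose $i$ and $j$ uniformly, independently of each other and of the past, and set*

$$y^{k+1}=\phi_jy^k,\qquad x^{k+1}=f^i(b-y^{k+1};x^k).$$

*Then $\limsup_k r_k^{-1}\,\mathbb E\|x^k-x_{LS}\|=\infty$.*

*Proof.* The expectations of $x^k$ and $y^k$ follow EBJRP with $\omega=1/p$ and $\alpha=1/q$. These values satisfy (6), because $\|E\|\le p$ and $\|D\|\le q$. It remains to use Theorem 5 and the inequality $\mathbb E\|x^k-x_{LS}\|\ge\|\mathbb Ex^k-x_{LS}\|$. □

**Remark 1.** In Theorem 5, each component iteration alone converges geometrically for a dense set of minimal norm solutions. For the row iteration this follows from the spectral theorem, applied to $P_2P_1P_2$ or to $E$. For the column iteration, $WGW^{-1}$ leaves the three-dimensional spaces $(\mathbb Rc_n)^3$ invariant, so it suffices that $b=\tilde A\xi$ with $\xi$ a finite cosine sum. The slowness is caused by the coupling.

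**Remark 2.** For EBK, three column blocks cannot be reduced to two. Let $q=2$. If there is $y\in\mathcal N(B_1)\setminus\mathcal N(B_2)$, then $b=AA^*y$ lies in $\mathcal R(B_2^*)$, and $Ub=0$. Otherwise $\mathcal R(A)=\mathcal R(B_1^*)$, and $Ub=0$ for $b=AA^*y$ with any $y$. In either case EBK reduces to the row iteration for some nonzero $x_{LS}=A^*y$, and its error from $x^0=0$ is $O(k^{-1/2})$.

**Remark 3.** If the pseudoinverses are replaced by unit step sizes, a similar failure occurs for the backward heat equation. Let $Ac_n=\exp(-n^2)c_n$ on $L^2(0,\pi)$, and let $\Gamma_1,\Gamma_2$ be multiplication by the indicators of the two halves of the interval. The column sweep

$$U=(I-A\Gamma_1A^*)(I-A\Gamma_2A^*)$$

satisfies (7)–(8) with $K=I+\Gamma_1H\Gamma_2$. Take any $M$ satisfying (8), and $x^0=0$.

Elements of $\mathcal X_\nu$ have cosine coefficients $O(\exp(-2\nu n^2))$, so they are analytic. By Corollary 1, a power rate would make both $x_{LS}$ and $\Gamma_1H\Gamma_2x_{LS}$ analytic. The latter vanishes on the second half, hence everywhere. Then the analytic function $H\Gamma_2x_{LS}$ vanishes on the first half, so $\Gamma_2x_{LS}=0$ and finally $x_{LS}=0$. Thus no nonzero solution is approximated at any power rate.
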